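# Extreme Classification with Almost Linear Training and Sublinear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier over $C$ classes can be evaluated in time sublinear in $C$ by hashing its weight vectors. Training is the larger obstacle. When every example searches for its own hard negative, the total cost approaches $C^2$ as the margin shrinks. We show that this cost can be removed. For every distribution separable with a fixed margin $\gamma$ and every $\delta>0$, we give a learner with arbitrarily small constant risk that trains in time $C^{1+\delta}$ and predicts in time $C^{1-\gamma^2+\delta}$. More generally, training time $C^{1+u+\delta}$ gives prediction time $C^{q+\delta}$ whenever $\sqrt q+\gamma\sqrt u\ge\sqrt{1-\gamma^2}$. This is the optimal hashing trade-off for a classifier whose weights are already known. We also prove, unconditionally, that no predictor based on a routing tree improves on this curve, however the tree is learned.

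## 1 Introduction

Text categorization, retrieval and recommendation lead to classification problems with a very large number $C$ of classes. The multi-class Perceptron and the Crammer–Singer support vector machine [1, 2] need only about $C$ examples when the margin is constant. They compare each example with every class, however, so they train in time about $C^2$ and predict in time about $C$.

Belyy and Sholokhov [3] sought a strategy that provably reduces both costs while preserving the risk. They replace the exact margin by an inexact one, obtained from an inner product search structure such as that of [4]. The limits of hashing for this task are known [5, 6]. At inner product gap $\gamma$, space $C^{1+u}$ permits query time $C^q$ with $\sqrt q+\gamma\sqrt u=\sqrt{1-\gamma^2}$. A learner that builds such an index and queries it once per example spends $C^{1+\max(u,q)}\ge C^{2/(1+\gamma)}$. Batch search by fast matrix multiplication [7] is faster for small $\gamma$, but its exponent also tends to 2. Other work analyzes sampled negatives [8], reduces the cost of an optimization step [9], or obtains logarithmic-time trees under weak learning assumptions [10, 11]. We know of no published learner whose training exponent stays bounded away from 2 under a margin assumption alone.

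We show that the whole search trade-off is attainable from labeled examples, including its endpoint with almost linear training. There are three contributions.

1. We learn a shortlist of about $C^q$ classes per input without first learning an accurate classifier. It can be sampled in both directions: from an input to its candidate classes, and from a class to the examples for which it is a candidate.
2. We resolve a shortlist of length $\Delta$ in time $\Delta^{1+\delta}$ by simulating, at prediction time, only the part of Perceptron training that the input needs.
3. We prove a matching lower bound for routing trees, even when they are built with full knowledge of the distribution.

Section 2 states the main theorem and proves these three parts in order. Section 3 compares the resulting bounds with other approaches. The proof of one geometric lemma is in the Appendix.

## 2 Multi-class Margin Classification

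Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$ and let $\mathcal Y=\{1,\dots,C\}$. A distribution $\mathcal D$ on $\mathbb B\times\mathcal Y$ has *margin* $\gamma\in(0,1)$ if there are $w^*_1,\dots,w^*_C\in\mathbb B$ such that, almost surely,
$$\langle w^*_y,x\rangle-\max_{y'\ne y}\langle w^*_{y'},x\rangle\ge\gamma .$$
The risk of a randomized predictor $h$ is $R(h)=\Pr[h(x)\ne y]$. Running times refer to a real RAM with access to uniform and Gaussian random numbers. For $0\le u\le\gamma^{-2}-1$, put
$$q_\gamma(u)=\Big(\sqrt{1-\gamma^2}-\gamma\sqrt u\Big)^2 .$$

**Theorem 1.** *Fix $\gamma$, $u$ as above and $\varepsilon,\delta>0$. There is a learner that, for every $C$, $d$ and every $\mathcal D$ with margin $\gamma$, draws $O(C^{1+u+\delta})$ examples, runs in time $O(d\,C^{1+u+\delta})$, and outputs a predictor $h$ with $\mathbb E\,R(h)\le\varepsilon$. On every input, $h$ runs in time $O(d\log C+C^{q_\gamma(u)+\delta})$.*

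At $u=0$ the exponents of the sample size and training time are optimal up to $\delta$, since a learner must see most of the classes. The proof is completed at the end of Section 2.2.

**Conventions.** We treat $\gamma,u,\varepsilon,\delta$ as constants, with $\delta\le1/4$, and write $q=q_\gamma(u)$. It suffices to obtain risk $O(\varepsilon)$ and losses $O(\delta)$ in the exponents. We assume that $C$ is large, since the ordinary Perceptron handles bounded $C$. Put
$$b=\lceil e^{\sqrt{\ln C}}\rceil,\qquad L=\lfloor\log_bC\rfloor-2 .$$
Then $b^{O(1)}=C^{o(1)}$, $b^L=C^{1-o(1)}$ and $L=o(b)$.

We may assume $d=O(\log C)$. To see this, apply a Gaussian projection to $K\log C$ dimensions and shrink slightly. By the Johnson–Lindenstrauss lemma, for each example all relevant norms and scores are preserved up to any desired constant, except with probability $C^{-A}$. Here $A$ grows with $K$. By Markov's inequality, with probability $1-o(1)$ the projected distribution is within total variation $C^{-A/2}$ of one whose margin is arbitrarily close to $\gamma$. For large $A$ this affects the entire experiment with probability $o(1)$, and $q_\gamma(u)$ is continuous in $\gamma$.

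Call a set *simple* if it is decided by a circuit with $b^{O(1)}$ arithmetic and comparison gates and arbitrary real constants. For each fixed size bound of this form, these sets have VC dimension $b^{O(1)}=C^{o(1)}$ [12].

**Training on sampled negatives.** We use the following standard form of the Perceptron bound.

**Lemma 2.** *Let $\eta>0$, and suppose we can draw independent copies of a random triple $(x,y,y')$ that is either void or satisfies $\langle w^*_y-w^*_{y'},x\rangle\ge\gamma$. From $N$ draws, in time $O((N+C)d)$, we can compute $w_1,\dots,w_C\in\mathbb B$ such that a fresh triple is non-void and has $\langle w_y-w_{y'},x\rangle<\gamma-\eta$ with probability at most $2C/(\eta^2N)$. The probability includes the randomness of training.*

*Proof.* Start from zero. On each violating triple, add $\eta x/2$ to $w_y$, subtract it from $w_{y'}$, and project both vectors onto $\mathbb B$. The quantity $\sum_y\|w_y-w^*_y\|^2$ starts at most $C$ and falls by at least $\eta^2-\eta^2/2$ per update. So there are at most $2C/\eta^2$ updates. Output the iterate preceding a uniformly random draw. ∎

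**Approximating the margin by filters.** A *filter* is a pair of sets $(A,B)$. Stored vectors enter it through $A$, and queries enter it through $B$.

**Lemma 3.** *There is a constant $\eta>0$ with the following property. Let $\mu$ be a measure of mass at most 1 on $N$ points of $\mathbb B$. In time $(N+1)b^{O(1)}$ we can construct a random list of filters $(A_k,B_k)$ of simple sets such that, with $f_k=\mu(A_k)+1/b$:*

1. *$\sum_kf_k\le b^{u+\delta}$.*
2. *For every $z\in\mathbb B$, $\sum_{k:\,z\in B_k}f_k\le b^{q-1+\delta}$.*
3. *If $p,z\in\mathbb B$ satisfy*
$$\mu\{p':\langle p',z\rangle>\langle p,z\rangle-\gamma+2\eta\}\le b^{-2},\tag{1}$$
*then with probability at least $1-1/b$ some $k$ has $p\in A_k$ and $z\in B_k$.*

The proof, given in the Appendix, adapts the Gaussian filters of [5, 6] and the cluster removal of [13]. The point $p$ need not lie in the support of $\mu$.

### 2.1 Learning Two-way Shortlists

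**Definition 1.** Let $G\subseteq\mathbb B\times\mathcal Y$ and $\Delta\ge1$. Let $n_y\ge n/C$ be integers with $\sum_yn_y\le9n$. *Shortlist samplers* for a sample $S=\{(x_i,y_i)\}_{i=1}^n$ are three randomized procedures:

- $\mathsf{Pos}(y)$ returns each $i$ with $y_i=y$ with probability $1/n_y$.
- $\mathsf{Cand}(x)$ returns each $y$ with $(x,y)\in G$ with probability $1/\Delta$.
- $\mathsf{Neg}(y)$ returns each $i$ with $(x_i,y)\in G$ with probability $1/(\Delta n_y)$.

Each returns $\bot$ with the remaining probability.

**Theorem 4.** *Let $n=\lceil C^{1+3\delta}\rceil$ and $\Delta=C^{q+4\delta}$. In time $C^{1+u+O(\delta)}$ we can learn $G$ and $(n_y)$ such that a fresh example belongs to $G$ with probability $1-o(1)$.*

*For an independent sample $S\sim\mathcal D^n$ there is an event $\mathcal E$ of probability $1-o(1)$, invariant under permutations of $S$, on which the following holds. Shortlist samplers for $S$, or for any subsample with the same $G,\Delta,n_y$, can be built in time $C^{1+u+O(\delta)}$ and run in time $C^{o(1)}$.*

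*Proof.* We build two trees. In the *class tree*, the stored items are classes and the queries are points. In the *example tree* these roles are exchanged. We train new weights at every depth, using negatives from the node that an example has reached. These weights only need to achieve (1), which takes $C^{1+o(1)}$ Perceptron steps.

Draw a reference sample of $n$ examples. Let $\hat\pi(y)$ be the empirical frequency of $y$ plus $1/C$, and put $n_y=\lceil4n\hat\pi(y)\rceil$. Then $n_y\ge n/C$ and $\sum_yn_y\le9n$. By Chernoff bounds, with probability $1-o(1)$ every class has probability at most $2\hat\pi(y)$ and at most $n_y$ members in $S$. This gives $\mathsf{Pos}$.

**The common construction.** Let $\mu$ be the uniform measure on classes for the class tree, and the empirical measure of the reference points for the example tree. A node $v$ has an item set $A_v$, a query set $B_v$ and a capacity $c_v\ge\mu(A_v)$. The root contains everything and has capacity 1. Write $\mu_v=\mu|_{A_v}/c_v$.

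To expand depth $j<L$, we train weights $(w_y)$ as described below and represent class $y$ by $w_y$. We then apply Lemma 3 to $\mu_v$ at each node $v$. In the example tree we first divide the items into a constant number of colors and apply the lemma to each color separately. Filter $k$ gives a child with item set $A_v\cap A_k$ (restricted to its color), query set $B_v\cap B_k$ and capacity $c_vf_k$.

Put $\Gamma=b^{1-q-2\delta}$. For nodes at depth $j$ and every query $z$, Lemma 3 gives
$$c_v\ge b^{-j},\qquad \sum_vc_v\le b^{(u+2\delta)j},\qquad \sum_{v'\text{ child of }v:\ z\in B_{v'}}c_{v'}\le c_v/\Gamma.\tag{2}$$
So each depth has at most $C^{1+u+2\delta}$ nodes, and all applications of the lemma take time $C^{1+u+O(\delta)}$.

The *walk* of a query $z$ moves from $v$ to each child $v'$ with $z\in B_{v'}$ with probability $\Gamma c_{v'}/c_v$, and otherwise dies. It reaches each depth-$L$ node $v$ with $z\in B_v$ with probability exactly $\Gamma^Lc_v$.

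The *path* of a pair $(x,y)$ starts at the root and repeatedly moves to the first child that contains both its item and its query. It ends when there is no such child. Walks and paths take time $C^{o(1)}$.

**The class tree.** To train depth $j$, draw $(x,y)\sim\mathcal D$, follow its path to a depth-$j$ node $v$, and draw $y'$ from the subprobability measure $\mu_v$. The triple is void if the path ends earlier, if no $y'$ is drawn, or if $y'=y$. Apply Lemma 2 with $N=Cb^4$.

Consider a fresh example. By Markov's inequality, the probability that it reaches a node $v$ at which the violating classes $y'\ne y$ have $\mu_v$-mass above $b^{-2}/2$ is $O(b^{-2})$. Its own class has mass at most $b^j/C\le b^{-3}$. So (1) holds with $p=w_y$ and $z=x$, except with probability $O(b^{-2})$. The path therefore ends at depth $j$ with probability $O(1/b)$.

Let $G_1$ be the set of pairs whose path reaches depth $L$. A fresh example belongs to $G_1$ with probability $1-O(L/b)=1-o(1)$.

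Suppose $G\subseteq G_1$ has a membership test of cost $C^{o(1)}$. To implement $\mathsf{Cand}(x)$, walk to a depth-$L$ node $v$ and draw $y$ from $\mu_v$. Accept if $(x,y)\in G$ and the path of $(x,y)$ ends at $v$. Each eligible $y$ is obtained with probability
$$\Gamma^L/C=C^{-q-2\delta\pm o(1)}\ge C^\delta/\Delta.\tag{3}$$
A further rejection makes this probability exactly $1/\Delta$. It remains to choose $G$ and implement $\mathsf{Neg}$.

**The case $u>q$.** By (2), we can list all $G_1$-partners of a point in time $\Delta C^{o(1)}$. We can therefore afford to do so for $n$ points.

Call $y$ *regular* if it is a partner of at most $\Delta n\hat\pi(y)$ reference points. By (3), each point has at most $\Delta C^{-\delta}$ partners. So the irregular classes have total $\hat\pi$-mass at most $C^{-\delta}$. Let $G$ be $G_1$ restricted to regular classes.

The class tree is independent of the reference sample and of $S$. Chernoff bounds thus show that, with probability $1-o(1)$, every regular class has at most $4\Delta n\hat\pi(y)\le\Delta n_y$ partners in $S$. Storing these lists gives $\mathsf{Neg}$.

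**The example tree, for $u\le q$.** Listing all partners is now too expensive. There is also an asymmetry to overcome: the margin compares different classes at one point, whereas this tree must compare different points for one class. We handle it by learning a score threshold at each node.

Fix a depth $j<L$. Let $P_v$ be the probability that the path of a fresh example reaches $v$, and let $\mathcal D_v$ be the law of its label given this event. Put $\tau=C^{-1-u-3\delta}$ and $N_1=\lceil C^{1+u+4\delta}\rceil$.

Using $N_1$ fresh examples, mark all nodes with $P_v\ge2\tau$ and none with $P_v<\tau$. Only marked nodes are expanded. The others carry total probability at most $2C^{-\delta}$. A second batch of $N_1$ examples supplies each marked node with at least $N_1P_v/2$ independent labels from $\mathcal D_v$. Below, node $v$ consumes at most $b^3+\mathrm{Bin}(Cb^4,P_v)$ such labels. Since $N_1\tau\ge C^\delta$, Chernoff bounds show that the marking is correct and all supplies suffice, except with probability $C^{-\omega(1)}$. We may therefore treat the supplies as unlimited.

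Apply Lemma 2 with $N=Cb^4$ to triples in which $(x,y)\sim\mathcal D$ reaches a marked node $v$ and $y'\sim\mathcal D_v$. The triple is void if no marked node is reached or if $y'=y$. Then give each marked node $b^3$ fresh labels from $\mathcal D_v$, called its *pivots*. Define
$$t_v(x)=\max_{y'\text{ a pivot of }v}\langle w_{y'},x\rangle,$$
and give $x$ the color $\lfloor t_v(x)/\eta\rfloor$. This color does not depend on the label of $x$.

Consider a fresh example $(x,y)$ and the marked node $v$ it reaches, if any. Each of the following statements fails with probability $O(1/b)$.

- Either $y$ is a pivot of $v$, or $\langle w_y,x\rangle\ge t_v(x)+\gamma-\eta$. This follows from Lemma 2 and a union bound over the pivots.
- $\mu_v\{x':\langle w_y,x'\rangle>t_v(x')\}\le b^{-2}$. Given $v$ and the weights, $y$ and the pivots are exchangeable. The expected mass is thus at most $b^{-3}$, and Markov's inequality applies.

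Suppose both hold and $y$ is not a pivot. Outside a set of mass $b^{-2}$, every $x'$ with the color of $x$ satisfies
$$\langle w_y,x'\rangle\le t_v(x')\le t_v(x)+\eta\le\langle w_y,x\rangle-\gamma+2\eta .$$
This is (1) with $p=x$ and $z=w_y$, so the path continues with probability at least $1-1/b$.

Define the *anchor* of $(x,y)$ to be the first node on its path that has depth $L$ or has $y$ as a pivot. Summing the failure probabilities over depths shows that a fresh example has an anchor with probability $1-o(1)$.

In this case call $y$ *regular* if the nodes having $y$ as a pivot have total capacity at most $C^{u+3\delta}\hat\pi(y)$. By (2), these totals sum over $y$ to at most $b^3LC^{u+2\delta}$. So the irregular classes have $\hat\pi$-mass $o(1)$. Let $G$ consist of the pairs in $G_1$ that have an anchor and a regular class.

At each node $v$, store the indices $i$ with $x_i\in A_v$. We must check that these lists are short. The relative VC inequality [14] states that, with probability $1-o(1)$, every set $A$ in a family of VC dimension $V$ satisfies
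$$\Pr_{\mathcal D}[x\in A]\le2\mu(A)+O(V\log n/n).$$
The sets $A_v$ are simple and $c_v\ge1/C$, so $\Pr[x\in A_v]\le3c_v$. The sample $S$ is independent of the tree. Hence, with probability $1-o(1)$, every list has length at most $4nc_v$. By (2), the lists can then be filled from the root in time $C^{1+u+O(\delta)}$.

To implement $\mathsf{Neg}(y)$ for regular $y$, toss a fair coin. On heads, walk to a depth-$L$ node $v$. On tails, choose each node $v$ having $y$ as a pivot with probability $c_v/(C^{u+3\delta}\hat\pi(y))$. Next choose each index $i$ stored at $v$ with probability $1/(4nc_v)$. Accept if $(x_i,y)\in G$ and $v$ is its anchor. Depending on the type of its anchor, an eligible index is obtained with probability
$$\frac{\Gamma^L}{8n}\qquad\text{or}\qquad\frac1{8nC^{u+3\delta}\hat\pi(y)} .$$
Both are at least $1/(\Delta n_y)$, the first by (3) and the second because $u\le q$. A further rejection gives the required probability.

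In both cases, $\mathcal E$ is the event that the class counts and stored lists respect the stated bounds. It is symmetric in $S$ and remains true when examples are deleted. ∎

### 2.2 Training at Prediction Time

Deferring training until the input is known goes back to local learning [15]. Our recursion resembles the recursive level tests of Kapralov, Mitrović, Norouzi-Fard and Tardos for matchings [16], and it normalizes probabilities by a form of the Bernoulli race [17].

The idea is to pass candidates through $O(\log\Delta)$ levels. Each level keeps the best of about $a$ candidates and takes one Perceptron step. The Perceptron makes only $O(1)$ updates per class on average, so its weights are already good at most levels. Such a level multiplies both the cost and the probability of sampling the correct class by roughly $a$.

**Theorem 5.** *Suppose that $S$ is separable with margin $\gamma$ and has shortlist samplers. There is a predictor $h$, which accesses $S$ only through the examples returned by the samplers, with these properties.*

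1. *On every input it makes $O(\Delta^{1+\delta})$ sampler calls and vector operations in expectation.*
2. *$\frac1n\sum_i\Pr[h(x_i)\ne y_i]\le\frac1n\#\{i:(x_i,y_i)\notin G\}+4\varepsilon$.*
3. *For every input and every $i$, the probability that any sampler call returns $i$ is $O\big(\Delta^\delta\log(2\Delta)\,C/n\big)$.*

*Proof.* A *particle* $\sigma=(y,w_0,w_1,\dots)$ is a class together with a random sequence of weight vectors, starting at $w_0=0$. Its coordinates are generated when first needed and then retained. Its *score* at level $t$ on $x$ is $\langle w_t,x\rangle$. Let $\mathcal P_y$ be the law of a new particle of class $y$, and put $\mathcal P=\sum_y\mathcal P_y$.

We inductively construct kernels $K_t(x,\sigma)$, depending only on $x,y,w_0,\dots,w_{t-1}$, together with two procedures:

- $\mathsf{Cand}_t(x)$ returns a particle with subprobability law $K_t(x,\sigma)\mathcal P(d\sigma)$.
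- $\mathsf{Neg}_t(\sigma)$ returns each $i$ with probability $K_t(x_i,\sigma)/n_y$.

The given samplers implement $K_0(x,\sigma)=\mathbb 1[(x,y)\in G]/\Delta$. All calls use fresh randomness, and $\bot$ has score $-\infty$.

> **Algorithm 1: extending a particle $\sigma$ of class $y$ from $w_t$ to $w_{t+1}$**
>
> Set $\xi^+=\xi^-=0$. Scores are at level $t$. Abandon step 1 or 2 if one of its calls returns $\bot$.
>
> 1. Draw $i\leftarrow\mathsf{Pos}(y)$ and $\sigma'\leftarrow\mathsf{Cand}_t(x_i)$. If $\sigma'$ has a different class and scores at least as high as $\sigma$ on $x_i$, set $\xi^+=x_i$.
> 2. Draw $j\leftarrow\mathsf{Neg}_t(\sigma)$. If $y_j\ne y$, start a new particle of class $y_j$. If $\sigma$ scores at least as high as that particle on $x_j$, set $\xi^-=x_j$.
> 3. Set $w_{t+1}=w_t+\xi^+-\xi^-$.

**The mistake bound.** Let $e_t(i)$ be the probability that $\mathsf{Cand}_t(x_i)$ returns a particle of a wrong class that scores at least as high on $x_i$ as an independent new particle of class $y_i$. Write $\bar e_t=\frac1n\sum_ie_t(i)$. We claim that, for any sequence of kernels with such procedures,
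$$\sum_t\bar e_t\le36/\gamma^2.\tag{4}$$

Put $v_y=4w^*_y/\gamma$ and $\Phi_t=\frac1n\sum_yn_y\,\mathbb E_{\mathcal P_y}\|w_t-v_y\|^2$. Then $\Phi_0\le144/\gamma^2$. One step increases $\|w_t-v_y\|^2$ by at most
$$2\langle w_t-v_y,\xi^+-\xi^-\rangle+2\|\xi^+\|^2+2\|\xi^-\|^2 .$$
The factor $n_y$ in $\Phi_t$ cancels the denominators of $\mathsf{Pos}$ and $\mathsf{Neg}_t$. Positive and negative updates therefore induce the same measure on triples $(i,\sigma,\sigma')$, where $\sigma$ is the particle of the correct class. This measure is
$$\tfrac1n\,\mathcal P_{y_i}(d\sigma)\,K_t(x_i,\sigma')\,\mathcal P(d\sigma'),$$
restricted to $y'\ne y_i$ and $\langle w_t-w'_t,x_i\rangle\le0$. Its mass is $\bar e_t$. Each triple contributes at most
$$2\langle w_t-w'_t,x_i\rangle-2\langle v_{y_i}-v_{y'},x_i\rangle+4\le-4 .$$
Thus $\Phi_{t+1}\le\Phi_t-4\bar e_t$, which proves (4).

**The next kernel.** Let $a$ be a large constant. Let $\beta_t(x,\sigma)$ be the probability that $\mathsf{Cand}_t(x)$ scores at least as high as $\sigma$ on $x$. Define
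$$J_t(x,\sigma)=\frac{(a-1)K_t(x,\sigma)}{1+(a-1)\beta_t(x,\sigma)},\qquad Z_t(\sigma)=1+\frac1{n_y}\sum_iJ_t(x_i,\sigma),\qquad K_{t+1}=\frac{J_t}{Z_t\ln a}.\tag{5}$$
These quantities are never computed. Algorithm 2 samples according to them exactly.

> **Algorithm 2: the samplers of level $t+1$**
>
> Scores are at level $t$. Every toss is heads with probability $1/a$.
>
> $\mathsf{Race}(\sigma)$ repeats the following round until it returns.
> 1. Toss. On heads, return $\star$.
> 2. Draw $i\leftarrow\mathsf{Neg}_t(\sigma)$. If it is $\bot$, start a new round.
> 3. Toss. On heads, return $i$. On tails, draw from $\mathsf{Cand}_t(x_i)$. If the draw scores at least as high as $\sigma$ on $x_i$, start a new round. Otherwise repeat step 3.
>
> $\mathsf{Neg}_{t+1}(\sigma)$: run $\mathsf{Race}(\sigma)$. If it returns an index, output that index with probability $1/\ln a$.
>
> $\mathsf{Cand}_{t+1}(x)$: choose $k\ge1$ with probability $(1-1/a)^k/(k\ln a)$, and draw $k$ times from $\mathsf{Cand}_t(x)$. If one particle $\sigma$ has strictly the highest score and $\mathsf{Race}(\sigma)$ returns $\star$, output $\sigma$.
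>
> In all other cases output $\bot$.

Once entered, step 3 returns $i$ with probability $1/(1+(a-1)\beta_t(x_i,\sigma))$. So one round returns $\star$ with probability $1/a$, and returns $i$ with probability $J_t(x_i,\sigma)/(an_y)$. The whole race therefore returns $\star$ with probability $1/Z_t$, and $i$ with probability $J_t(x_i,\sigma)/(n_yZ_t)$.

The strict winner in $\mathsf{Cand}_{t+1}$ has density
$$\sum_{k\ge1}\frac{(1-1/a)^k}{k\ln a}\,kK_t(1-\beta_t)^{k-1}=\frac{J_t}{\ln a}$$
with respect to $\mathcal P$. Both procedures thus implement (5). This also shows that $\int J_t(x,\sigma)\mathcal P(d\sigma)\le\ln a$. Since class $y$ has at most $n_y$ examples,
$$\frac1n\sum_i\mathbb E_{\mathcal P_{y_i}}Z_t\le1+\frac1n\sum_yn_y\,\mathbb E_{\mathcal P_y}(Z_t-1)\le1+\ln a.\tag{6}$$

**The correct class becomes frequent.** Put
$$H=\ln\frac{\varepsilon(a-1)}{(1+\ln a)\ln a},\qquad T=\left\lceil\frac{\ln\Delta+36a/(\gamma^2\varepsilon)}{H-1}\right\rceil .$$
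Call $i$ *good* if $(x_i,y_i)\in G$ and
$$\sum_{t<T}e_t(i)\le\frac{36}{\gamma^2\varepsilon},\qquad\frac1T\sum_{t<T}\mathbb E_{\mathcal P_{y_i}}Z_t\le\frac{1+\ln a}\varepsilon .$$
By (4), (6) and Markov's inequality, these two conditions exclude at most $2\varepsilon n$ indices.

Fix a good $i$. Let $s_t=\mathbb E_{\mathcal P_{y_i}}K_t(x_i,\sigma)$ be the probability that $\mathsf{Cand}_t(x_i)$ has the correct class. Then $\mathbb E_{\mathcal P_{y_i}}\beta_t(x_i,\sigma)\le s_t+e_t(i)$. Take logarithms in (5), sum over $t$, and average over $\sigma\sim\mathcal P_{y_i}$. Jensen's inequality and $\ln(1+r)\le r$ give
$$0\ge\ln s_T\ge\mathbb E\ln K_T(x_i,\sigma)\ge-\ln\Delta+TH-a\sum_{t<T}\big(s_t+e_t(i)\big).$$
By the choice of $T$,
$$\frac1T\sum_{t<T}s_t\ge\frac1a.\tag{7}$$

**Choosing one class.** Define $\bar K(x,y)=\frac1T\sum_{t<T}\mathbb E_{\mathcal P_y}K_t(x,\sigma)$. This kernel also has both samplers. Choose $t<T$ uniformly, and either keep only the class returned by $\mathsf{Cand}_t(x)$, or run $\mathsf{Neg}_t$ on a new particle of class $y$.

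Define a second family of particles by Algorithm 1, using the kernel $\bar K$ at every level. Put $m=\lceil a\ln(1/\varepsilon)\rceil$ and $T'=\lceil36m^2/(\gamma^2\varepsilon)\rceil$. The predictor chooses $t<T'$ uniformly and draws $m$ candidates for $x$ from this family. It outputs the class of the candidate with the highest level-$t$ score. If there is no candidate it abstains, which counts as an error.

For good $i$, (7) shows that all $m$ draws miss $y_i$ with probability at most $\varepsilon$. Any other error requires a wrong candidate to tie or beat a correct one. This has probability at most $m^2e'_t(i)$, where $e'_t$ refers to the second family. By (4), its average over $i$ and $t$ is at most $36m^2/(\gamma^2T')\le\varepsilon$. This proves property 2.

**Cost.** Let $M_t$ bound, uniformly over inputs, the expected cost of $\mathsf{Cand}_t$, of $\mathsf{Neg}_t$, and of generating a particle up to $w_t$. A race makes $a$ tosses in expectation, with $O(1)$ level-$t$ calls between tosses. Also $\mathbb Ek\le a$, and Algorithm 1 makes $O(1)$ level-$t$ calls. Hence $M_{t+1}\le c_0aM_t$ for an absolute constant $c_0$, and
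$$M_T=O\big(\Delta^{\ln(c_0a)/(H-1)}\big).$$
The exponent tends to 1 as $a\to\infty$. Fix $a$ so that $H>1$ and the exponent is at most $1+\delta$. The second family makes only a constant number of calls to the first. This proves property 1.

**Use of a single example.** Let $M=\Theta(\Delta^{1+\delta})$ bound the expected number of sampler calls. Each call to $\mathsf{Neg}$ returns $i$ with probability at most $C/(\Delta n)$.

The only other way to obtain $i$ is through a particle of class $y_i$. Such a particle calls $\mathsf{Pos}$ at most $T+T'$ times, each time obtaining $i$ with probability $1/n_{y_i}$. Apart from $O(1)$ particles created by the second family, each particle originates in a distinct call to $\mathsf{Cand}$ or $\mathsf{Neg}$. Either call produces class $y_i$ with probability at most $n_{y_i}C/(\Delta n)$. The total probability of obtaining $i$ is therefore $O\big((T+T')MC/(\Delta n)\big)$, which is property 3. ∎

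*Proof of Theorem 1.* Run the learner of Theorem 4, draw $n-1$ further examples, and build their samplers. If a stored list exceeds its bound, output a predictor that always abstains. Otherwise predict by Theorem 5, stopping after $1/\varepsilon$ times its bound on the expected cost. Training takes time $C^{1+u+O(\delta)}$ and prediction takes time $\Delta^{1+\delta}C^{o(1)}=C^{q+O(\delta)}$, in addition to the initial projection.

For the analysis, append the test example as the $n$-th member of $S$. On $\mathcal E$, consider the ideal run that uses all of $S$ and has no time limit. By exchangeability and property 2, the probability that $\mathcal E$ holds and this run errs is at most $4\varepsilon+o(1)$.

The actual samplers have the same laws as the ideal ones, except that they return $\bot$ in place of index $n$. By property 3, the runs can be coupled so that this difference matters with probability $O(C^{2\delta-3\delta}\log C)=o(1)$. The time limit adds at most $\varepsilon$, by Markov's inequality. Thus $\mathbb E\,R(h)\le5\varepsilon+o(1)$. ∎

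### 2.3 A Lower Bound for Routing Trees

**Definition 2.** A *routing tree* over a family $\mathcal A$ of subsets of $\mathbb R^d$ is a rooted tree in which each non-root node $v$ has a class label and a region $U_v\in\mathcal A$ contained in its parent's region. The root's region is $\mathbb R^d$. A node is *examined* on $x$ if $x$ lies in its parent's region. The *cost* of the tree is the maximum number of nodes examined on any $x\in\mathbb B$. The tree *covers* $(x,y)$ if some node examined on $x$ has label $y$.

A predictor that chooses among the examined labels, by any computation, has accuracy at most the coverage probability. When $\mathcal A$ has VC dimension $C^{o(1)}$, this model includes hyperplane hash tables, and forests of depth $C^{o(1)}$ whose nodes are opened by thresholded linear routers.

It also includes our predictor. Take the class tree with regions $B_v$, and attach the classes of each depth-$L$ node as leaves. By (2), this tree has $C^{1+u+O(\delta)}$ nodes and cost $C^{q+O(\delta)}$.

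The next proof uses the hypercontractive method of [5, 18]. Pestov [19] earlier used VC dimension to limit indexing trees. The issue to handle here is that a learned region can be tailored to particular classes.

**Theorem 6.** *Fix $\gamma\in(0,1)$, $0\le u<\gamma^{-2}-1$ and $q'<q_\gamma(u)$. There are $\kappa>0$ and $d=O(\log C)$ such that the following holds for every family $\mathcal A$ of VC dimension $C^{o(1)}$ and all large $C$. There is a distribution with margin $\gamma$ on which every routing tree over $\mathcal A$ with at most $C^{1+u}$ nodes and cost at most $C^{q'}$ has coverage probability at most $C^{-\kappa}$.*

*Proof.* Choose $\rho\in(\gamma,1)$ with $u<\rho^{-2}-1$ and $q'<q_\rho(u)$. Draw the $w^*_y$ independently and uniformly from the cube $Q=\{\pm d^{-1/2}\}^d$. Let $y$ be uniform, and obtain $x$ by flipping each coordinate of $w^*_y$ independently with probability $(1-\rho)/2$.

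Take $d$ to be a large multiple of $\log C$. By Hoeffding's and Markov's inequalities, with probability $1-o(1)$ over the weights, examples of margin below $\gamma$ have probability at most $1/C$. Conditioning them away at most doubles every probability. So it suffices to bound coverage before conditioning.

Let $|U|$ be the uniform measure of $U\cap Q$, and let $\phi_U(w)$ be the probability that the noisy copy of $w$ lies in $U$. For $r>1$ and $p=1+\rho^2(r-1)$, the Bonami–Beckner inequality [20] gives
$$\mathbb E_w\,\phi_U(w)^r\le|U|^{r/p}.$$
Say that $U$ *knows* $y$ if $\phi_U(w^*_y)>C^{1/r}|U|^{1/p}$. For fixed $U$, these events are independent over $y$ and have probability at most $1/C$. Hence $U$ knows $k$ or more classes with probability at most $1/k!$.

By Sauer's lemma, $\mathcal A$ has at most $2^\ell$ traces on $Q$, for an integer $\ell=C^{o(1)}$. Take $k=\ell+10$. By a union bound, we can fix weights that satisfy the margin condition above and for which every region knows fewer than $k$ classes.

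Say that a node *names* $y$ if its label is $y$ or its region knows $y$. Each node names at most $k$ classes, and the root names none. If $(x,y)$ is covered, take the first node $v$ naming $y$ on the path to an examined node labeled $y$. Its parent's region $U_v^-$ contains $x$ and does not know $y$. The coverage probability is therefore at most
$$\frac kC\sum_vC^{1/r}|U^-_v|^{1/p}\le k\,C^{1/r-1}\,C^{(1+u)(1-1/p)}\,C^{q'/p}.$$
Here we used Hölder's inequality and $\sum_v|U_v^-|\le C^{q'}$.

Multiplied by $p$, the exponent of $C$ on the right is
$$q'-\Big[(1-\rho^2)(1-1/r)-u\rho^2(r-1)\Big].$$
The supremum of the bracket over $r>1$ is $q_\rho(u)$. It is attained at $r=\sqrt{1-\rho^2}/(\rho\sqrt u)$ when $u>0$, and approached as $r\to\infty$ when $u=0$. Some fixed $r$ thus makes the exponent negative, and $k=C^{o(1)}$. ∎

## 3 Results

Table 1 compares exponents of $C$, omitting arbitrarily small constants. The rows for hashing and batch search count only the cost of those searches, with one query per example.

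| Method | Training or preprocessing | Prediction |
|---|---|---|
| Perceptron with exact margins [1] | $2$ | $1$ |
| One optimal hashing query per example [5] | $2/(1+\gamma)$ | $(1-\gamma)/(1+\gamma)$ |
| One pass of batch search [7] | $2-\tilde\Omega(\gamma^{1/3})$ | batch queries only |
| Hashing with known weights [5] | $1+u$ | $q_\gamma(u)$ |
| **Theorem 1, $u=0$** | $1$ | $1-\gamma^2$ |
| **Theorem 1, general $u$** | $1+u$ | $q_\gamma(u)$ |

*Table 1: Time exponents at fixed margin and fixed risk.*

For $\gamma=1/2$, for example, the training exponent falls from $4/3$ to $1$ while the prediction exponent is $3/4$. For small margins, training improves by a factor of almost $C$ and prediction remains polynomially sublinear.

A tree with $N$ nodes takes time $N$ to write down. Theorems 1 and 6 therefore determine the trade-off exactly for predictors that choose their answer from an explicitly stored routing tree. Theorem 6 does not cover beam search, graph search or general data structures. However, examples from its distribution are easy to generate from the weights. Any learner that beat the curve would thus give a near neighbor structure that beats hashing on the standard random instance.

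## 4 Conclusion

Under a fixed margin, extreme classification can be learned in almost linear time with sublinear prediction time. More generally, having to learn the weights does not change the optimal hashing exponents, and learned routing trees cannot improve them.

The result is asymptotic, and its constants grow very quickly as $\varepsilon$ and $\delta$ decrease. The predictor is randomized and retains training examples rather than a single weight matrix. It remains open whether the same curve can be reached for non-separable data, or with $C^{1+o(1)}$ examples at every value of $u$.

## Appendix: Proof of Lemma 3

Choose $\eta>0$ so that $\gamma_0=\gamma-6\eta$ is positive and $q_0=q_{\gamma_0}(u)\le q+\delta/4$.

**Centering.** We partition $\mathbb B$ into $(\log b)^{O(1)}$ pieces of two kinds. A *light* piece has mass at most $1/b$. A *centered* piece has larger mass and lies in a unit ball whose center is within $\eta$ of the piece's $\mu$-mean.

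To process a region $U$ inside a ball with center $o$ and radius $r\le1$, repeat the following while $\mu(U)>1/b$ and the mean of $U$ is more than $\eta$ from $o$. Let $e$ be the unit vector from $o$ towards the mean. Remove the cap $\{p\in U:\langle p-o,e\rangle\ge\eta/2\}$ from $U$ and process it recursively. When the loop ends, what remains of $U$ is a piece. Start with $U=\mathbb B$ and $o=0$.

Each cap contains at least an $\eta/2$ fraction of the current mass, so a loop has $O(\eta^{-1}\log b)$ iterations. The cap lies in the ball with center $o+\eta e/2$ and squared radius $r^2-\eta^2/4$, so the recursion has depth at most $4/\eta^2$. This proves the bound on the number of pieces.

Each light piece $U$ receives the single filter $(U,\mathbb B)$. This filter has $f\le2/b$ and establishes property 3 for all $p\in U$.

**Filters for a centered piece.** Let $U$ have center $o$. As in [4], lift to unit vectors
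$$\hat p=\big(p-o,\sqrt{1-\|p-o\|^2},0\big),\qquad\hat z=\big(z,0,\sqrt{1-\|z\|^2}\big).$$
Put $\lambda=\sqrt{2\ln b}$. For each $S\in\eta\mathbb Z\cap[\gamma_0,1-\eta]$, define
$$\alpha=\frac{\sqrt{q_0}+S\sqrt u}{\sqrt{1-S^2}},\qquad\theta=\frac{\sqrt u+S\sqrt{q_0}}{\sqrt{1-S^2}},\qquad\nu=\frac{\alpha^2-2S\alpha\theta+\theta^2}{1-S^2}=\alpha^2+u=\theta^2+q_0 .$$
Perform $\lceil\log_2b\rceil$ independent *trials* for each $S$. A trial has three steps.

1. Draw $\lceil b^{\nu+\delta/4}\rceil$ standard Gaussian vectors $g$. Each gives a raw filter $A=\{p\in U:\langle g,\hat p\rangle\ge\alpha\lambda\}$, $B=\{z:\langle g,\hat z\rangle\ge\theta\lambda\}$.
2. Group the raw filters with $\mu(A)<1/b$ greedily, so that the masses in each group sum to less than $2/b$, and in all but one group to at least $1/b$. Replace each group by one filter, taking unions on both sides.
3. Discard the trial if $\sum_kf_k>b^{u+3\delta/4}$. Otherwise remove from all its query sets every $z$ with $\sum_{k:z\in B_k}f_k>b^{q-1+3\delta/4}$.

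There are $(\log b)^{O(1)}$ trials and light pieces in total, so properties 1 and 2 hold. The running time is as claimed. All sets are simple, because the square roots can be eliminated by squaring comparisons.

**Choosing the right trial.** Let $p\in U$ and $z$ satisfy (1), and call the points counted in (1) *exceptional*. They make up less than a $1/b$ fraction of the mass of $U$. Averaging $\langle p'-o,z\rangle$ over $p'\in U$ gives
$$-\eta\le\langle\hat p,\hat z\rangle-\gamma+2\eta+3/b .$$
So $\langle\hat p,\hat z\rangle\ge\gamma-4\eta$, and some admissible $S$ satisfies $\langle\hat p,\hat z\rangle-2\eta\le S\le\langle\hat p,\hat z\rangle-\eta$. Put $s=S-\gamma_0\ge0$. Every non-exceptional $p'\in U$ has $\langle\hat p',\hat z\rangle\le s$. It suffices to show that one trial for this $S$ succeeds with probability at least $1/2$.

**The pair enters a filter.** By Slepian's inequality, the probability that two standard Gaussians both exceed given thresholds increases with their correlation. Integrating the density at correlation $S$ over the square of side $1/\lambda$ with lower corner $(\alpha\lambda,\theta\lambda)$ gives
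$$\Pr[p\in A,\ z\in B]\ge b^{-\nu-o(1)}.$$
Hence some raw filter contains the pair with probability $1-o(1)$.

**The trial is retained.** Let $M$ be the sum of $\mu(A)$ over raw filters. The Gaussian tail bound gives $\mathbb EM\le2b^{\nu+\delta/4-\alpha^2}=2b^{u+\delta/4}$. After grouping there are at most $bM+1$ filters, so $\sum_kf_k\le2M+1/b$. By Markov's inequality, the trial is discarded with probability $o(1)$.

**The query is retained.** Put $\gamma_1=(S-s)/(1-Ss)\ge\gamma_0$. The definition of $q_0$ gives $\sqrt{q_0}+\gamma_1\sqrt u\ge\sqrt{1-\gamma_1^2}$. Using $(1-Ss)^2-(S-s)^2=(1-S^2)(1-s^2)$, this rearranges to
$$a_1:=\alpha-s\theta\ge\sqrt{1-s^2}.$$
Also $a_2:=\theta-s\alpha\ge\theta-S\alpha\ge0$.

Let $V=\alpha^2-2s\alpha\theta+\theta^2$, and let $p'\in U$ be non-exceptional. The centered Gaussian $a_1\langle g,\hat p'\rangle+a_2\langle g,\hat z\rangle$ has variance at most $a_1^2+a_2^2+2sa_1a_2=(1-s^2)V$. It is at least $\lambda V$ whenever $p'\in A$ and $z\in B$. Therefore
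$$\Pr[p'\in A,\ z\in B]\le b^{-V/(1-s^2)}=b^{-\theta^2-a_1^2/(1-s^2)}\le b^{-\theta^2-1}.$$

After grouping, $\sum_{k:z\in B_k}f_k$ is at most the sum of $\mu(A)+3/b$ over the raw filters with $z\in B$. We have $\Pr[z\in B]\le b^{-\theta^2}$, and the exceptional points have mass at most $b^{-2}$. The expectation of this sum is thus at most
$$2b^{\nu+\delta/4}\cdot5b^{-\theta^2-1}=10\,b^{q_0-1+\delta/4}\le10\,b^{q-1+\delta/2}.$$
By Markov's inequality, $z$ is removed with probability $o(1)$.

One trial therefore succeeds with probability $1-o(1)\ge1/2$. All $\lceil\log_2b\rceil$ trials fail with probability at most $1/b$, which proves property 3. ∎
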